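\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Compositions of Convex Functions without Component Models:\\ Tight Evaluation Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Derivative-free methods for $f=g\circ F$, with $g$ convex and $F:\R^n\to\R^m$ smooth, build a fully linear model of each component of $F$. They reach an $\epsilon$-stationary point in $O(nT)$ evaluations, where $T$ is proportional to $\epsilon^{-2}$. We determine the cost when an evaluation returns only the number $f(x)$ and $g$ is an arbitrary, unknown, Lipschitz convex function. For $m\le n$, the optimal randomized cost is $nm+(m^2+n\kappa)T$ up to logarithmic factors. Here $\kappa=(mM/L)^{2/3}$, and $M$ and $L$ are the Lipschitz constants of $g$ in the Euclidean and maximum norms. If only the Euclidean constant is prescribed, then $\kappa=m^{1/3}$. The upper bound does not depend on the number of smooth pieces of $f$, which may be infinite. The lower bound needs a dimension that is only polylogarithmic in $1/\epsilon$.
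\end{abstract}

\section{Introduction}

Model-based methods in derivative-free optimization (DFO) replace the objective by a local approximation built from function values. For a nonsmooth objective $f=g\circ F$, with $g$ convex and $F$ smooth, the usual course is to model the components $F_1,\dots,F_m$ and apply $g$ to the models. This was done for finite maxima in \cite{HN} and for the $\ell_1$ norm in \cite{LMW}. Hare \cite{Hare} justified it for general convex outer functions. Fully linear models of the components give an $O(\Delta^2)$ error in value on a ball of radius $\Delta$. If they interpolate at the centre, they also give an $O(\Delta)$ error in the subdifferential there.

All of this presupposes that an evaluation returns the vector $F(x)$. Then $n+1$ evaluations produce all $m$ models at once, and $O(nT)$ evaluations reach an $\epsilon$-stationary point, where $T$ is proportional to $\epsilon^{-2}$ (see, for example, \cite{DG}). Suppose instead that a simulation reports only the aggregate $f(x)$. Is the composite structure still of use, and how much has been lost with the component models?

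Existing results leave a wide gap. Since $f$ is weakly convex, proximal steps solved by the methods of \cite{Protasov,LSV} take $n^2T$ evaluations, up to logarithms. Methods of subgradient type pay $\epsilon^{-4}$ in place of $\epsilon^{-2}$ \cite{PK}. The bounds of \cite{ZS} for unknown smooth pieces grow with the number of pieces, which can be $2^m$ for the $\ell_1$ norm. From below, Xia and Yuan \cite{XY} prove that order $nT$ evaluations are needed for smooth functions when $n\gtrsim T\log T$. Kerger \cite{Kerger} and Zhang, Zhang, Qi and Lin \cite{ZZQL} prove near-quadratic lower bounds in $n$ for a single convex problem.

In this paper we close the gap. Let $L$ and $M$ bound the $\ell_1$ and Euclidean norms of the subgradients of $g$, and put
\begin{equation}\label{eq:B}
\kappa=\Big(\frac{mM}{L}\Big)^{2/3},\qquad
\mathcal B=\begin{cases} nm+(m^2+n\kappa)\,T & \text{if } m\le n,\\ n^2T & \text{if } m>n.\end{cases}
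\end{equation}
We show that, up to logarithmic factors, $\mathcal B$ evaluations are sufficient (Section \ref{sec:upper}) and necessary (Section \ref{sec:lower}). In \cite{Hare} the outer function is measured by its Euclidean Lipschitz constant alone, which corresponds to $L=\sqrt m\,M$. For that class, and for large $n$ and $T$, the cost without component models is $nm^{1/3}T$.

Our method never identifies a component or a piece. It maintains a subspace of dimension about $m$, measures gradients only inside it, and occasionally completes a gradient. The main point is that the subspace can follow the moving row space of the unseen Jacobian with about $\kappa$ completions per step, although that row space has dimension $m$.

Several tools are borrowed. Finite differences at a randomly perturbed point are as in \cite{LSV}. Sampling by squared residual, and analysis by a log-determinant, are familiar from matrix approximation \cite{DRVW,CMP}. Log-concave updates are used to tolerate wrong cuts in \cite{PPS}. The lower bound uses a chain of hidden directions \cite{CDHS}, gates between its stages \cite{XY}, and the posterior mean method of \cite{ZZQL}. It stores progress at several scales, as do the low-dimensional constructions of \cite{ZLS}.

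\section{Hidden Compositions and other Notation}

We write $\|\cdot\|$ for the Euclidean norm, $B_\Delta(x)$ for a closed ball, and $P_U$ for the orthogonal projection onto a subspace $U$. The letters $c$ and $C$ denote small and large positive absolute constants, which may change between occurrences.

\begin{definition}[Hidden Compositions]\label{def:class}
Given $n,m$ and positive numbers $L,M,\beta,G,\Gamma$ with $M\le L\le\sqrt m\,M$, a \emph{hidden composition} is a function $f=g\circ F$ such that
\begin{enumerate}
\item $g:\R^m\to\R$ is convex, and all its subgradients $w$ satisfy $\|w\|_1\le L$ and $\|w\|\le M$;
\item each $F_i:\R^n\to\R$ has a $\beta$-Lipschitz gradient, and $\|\nabla F_i(0)\|\le G$;
\item $f(0)-\inf f\le\Gamma$.
\end{enumerate}
\end{definition}

The condition $M\le L\le\sqrt m\,M$ loses no generality. It gives $m^{1/3}\le\kappa\le m^{2/3}$.

\begin{definition}[Evaluation Complexity]
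A point $x$ is \emph{$\epsilon$-stationary} if some $y\in B_{\epsilon/(L\beta)}(x)$ has $\dist(0,\partial f(y))\le\epsilon$. A \emph{method} knows the parameters in Definition \ref{def:class} and obtains exact values of $f$ at points chosen by measurable, adaptive, possibly randomized rules. We let $\mathcal N$ be the least budget of evaluations with which some method returns an $\epsilon$-stationary point, with probability at least $2/3$, for every hidden composition.
\end{definition}

This is the usual notion of near-stationarity for compositions \cite{DP}. Only evaluations are counted. We set
\[
T=L\beta\Gamma/\epsilon^2,\qquad \ell=\log\big(nmT(2+LG/\epsilon)\big),
\]
and assume $T\ge1$. By rescaling $x$, $F$ and $g$, we may give $L$, $\beta$ and $\epsilon$ any positive values without changing $T$, $M/L$, $LG/\epsilon$ or $\mathcal N$.

The chain rule $\partial f(x)=\nabla F(x)^\top\partial g(F(x))$ holds everywhere \cite[Thm 10.6]{RW}. When $L=\beta=1$, it follows for $v=\nabla F(x)^\top w$ with $w\in\partial g(F(x))$, and for all $y$, that
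\begin{equation}\label{eq:weak}
f(y)\ge f(x)+\ip{v}{y-x}-\tfrac12\|y-x\|^2,\qquad \|v-\nabla F(y)^\top w\|\le\|y-x\|.
\end{equation}

We use two standard facts about log-concave measures.
\begin{itemize}
\item[(G)] A closed half-space containing the centroid of a log-concave probability density has mass at least $1/e$ \cite[Lem 5.12]{LV}.
\item[(BL)] If $X$ is a standard Gaussian vector on an affine subspace, conditioned on a convex set of positive measure, then $\E\exp\ip{a}{X-\E X}\le\exp(\|a\|^2/2)$ for all $a$. This follows from the variance inequality of \cite{BL}, applied to the exponential tilts of $X$.
\end{itemize}

The next lemma measures part of a gradient and estimates the size of the rest. We call one use of it a \emph{probe}.

\begin{lemma}[Partial Gradients]\label{lem:probe}
Suppose $L=\beta=1$, $0<\eta\le1/9$, $0<p<1/2$, and $f$ is $\Lambda$-Lipschitz on $B_{2\eta}(\hat x)$. Let $U$ be a subspace. Then there are a random point $x\in B_\eta(\hat x)$, a vector $\gamma$ with residual $r=\gamma-P_U\gamma$, and a number $\nu$, such that:
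\begin{enumerate}
\item $\dim U+O(\log(1/p))$ evaluations reveal $f(x)$, $P_U\gamma$ and $\nu$, and at most $n$ more reveal $r$;
\item with probability at least $1-p$, $f$ is differentiable at $x$, $\|\gamma-\nabla f(x)\|\le\eta$, and $\|r\|\le\nu\le4\|r\|+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $x$ uniformly from $B_\eta(\hat x)$. For a fixed unit vector $d$ and $0<h<\eta$, let
\[
\delta=\frac{f(x+hd)-f(x)}{h}-\ip{\nabla f(x)}{d}.
\]
By \eqref{eq:weak}, $\delta\ge-h/2$, so $|\delta|\le\delta+h$. For $0\le s\le h$, the laws of $x$ and $x+sd$ are within $nh/\eta$ in total variation. Writing the quotient as an average of directional derivatives gives $\E|\delta|\le2\Lambda nh/\eta+h$. Thus a small enough $h$, depending only on the parameters, makes any prescribed finite number of quotients as accurate as we wish, with probability $1-p/2$.

Let $\gamma$ have as coordinates the quotients along an orthonormal basis that extends one of $U$. Independently of $x$, draw $O(\log(1/p))$ standard Gaussian vectors in $U^\perp$. With probability $1-p/2$, the root mean square of their inner products with $\nabla f(x)$ is within a factor $2$ of $\|P_{U^\perp}\nabla f(x)\|$. Let $\omega$ estimate this root mean square to within $\eta$ by difference quotients, and put $\nu=2\omega+3\eta$.
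\end{proof}

\section{Upper Bounds on Evaluations}\label{sec:upper}

We first show that composite structure can be used without seeing either $g$ or $F$.

\begin{theorem}[Upper Bound]\label{thm:upper}
Suppose $m\le n$. Then
\[
\mathcal N\le C\big(nm\,\ell+n\kappa T\,\ell+m^2T\,\ell^3\big).
\]
For every $m$, we also have $\mathcal N\le Cn^2T\ell$.
\end{theorem}

In this section we scale so that $L=\beta=1$ and $\epsilon=20$. Thus $M\le1$ and $\Gamma=400T$. Put
\[
R=\lfloor\Gamma\rfloor+1,\quad \Lambda=G+2R+1,\quad D=\lceil13m\log(1+\Lambda^2)\rceil,\quad N=\lceil CD\ell\rceil .
\]
All probes use $\eta=1/(10\Lambda)$ and $p=1/(100RN)$.

The method keeps a centre $\bar x$, initially $0$, and a subspace $U$, initially $\{0\}$. The first columns of the $n\times3D$ matrix $Q$ are an orthonormal basis of $U$, and its other columns are zero. Let $B$ be the unit ball of $\R^{3D}$.

\medskip\noindent\textbf{One round.} If $\dim U\ge2D$, \emph{reset} $U$ to $\{0\}$. Let $\psi_0$ equal $1$ on $B$ and $0$ elsewhere. For $l=1,\dots,N$:
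\begin{enumerate}
\item Let $z_l$ be the centroid of $\psi_{l-1}$, and let $s_l=Qz_l$. Probe at $\bar x+s_l$, which defines $x_l,\gamma_l,r_l,\nu_l$. If $f(x_l)\le f(\bar x)-1$, move $\bar x$ to $x_l$ and begin a new round.
\item With probability $\pi_l=\min\{1,\nu_l^2/D\}$, \emph{complete} the gradient by computing $r_l$. In that case, if $\|r_l\|>4$, \emph{append} $r_l/\|r_l\|$ to the basis of $U$.
\item With the current $Q$, set $a_l=Q^\top\gamma_l$ and
\[
\psi_l(z)=\psi_{l-1}(z)\exp\big(-\max\{0,\,1+\ip{a_l}{z-z_l}\}\big).
\]
\end{enumerate}
If the loop ends without a move, return $\bar x$.
\medskip

Each move lowers $f$ by at least $1$, so there are at most $R$ rounds. All evaluations lie in $B_{2R}(0)$, where $\|\nabla F_i\|\le\Lambda-1$. With probability at least $0.99$, every probe satisfies part 2 of Lemma \ref{lem:probe}. The next two lemmas concern the run before the first probe that does not. (After such a probe, the method may abort if $Q$ overflows.)

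\begin{lemma}[Tracking the Jacobian]\label{lem:track}
We always have $\dim U<3D$, and the expected number of completions is $O(m\ell+\kappa T\ell)$.
\end{lemma}

\begin{proof}
Fix $K\ge4$ and let $\tau=K/M\ge1$. With $J=\nabla F(\bar x)$ and $P=P_{U^\perp}$, define
\[
\Phi=\log\det\big(I+\tau^{-2}JPJ^\top\big).
\]
The method does not know $\Phi$. By Hadamard's inequality, $0\le\Phi\le m\log(1+\Lambda^2)\le D/13$.

Suppose $v=r_l/\|r_l\|$ is appended and $\|r_l\|>K$. By \eqref{eq:weak}, some subgradient $w$ of $g$ satisfies $\|\gamma_l-J^\top w\|\le2\le\|r_l\|/2$. Hence
\[
\ip{w}{Jv}\ge\tfrac12\|r_l\|,\qquad \|PJ^\top w\|\le\tfrac32\|r_l\|,\qquad \tau\|w\|\le\|r_l\|.
\]
The matrix $A=\tau^2I+JPJ^\top$ becomes $A-(Jv)(Jv)^\top$, so its determinant is multiplied by $1-(Jv)^\top A^{-1}Jv$. By the Cauchy--Schwarz inequality,
\[
(Jv)^\top A^{-1}Jv\ge\frac{\ip{w}{Jv}^2}{w^\top Aw}\ge\frac{1/4}{1+9/4}=\frac1{13}.
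\]
So $\Phi$ falls by at least $1/13$. Appending any other vector cannot increase $\Phi$. Within a round $J$ is fixed, and the choice $K=4$ shows that at most $D$ vectors are appended per round. Thus $\dim U<3D$.

Next, $\Phi$ is the sum of $\log(1+\sigma^2/\tau^2)$ over the singular values $\sigma$ of $JP$, and each summand is $(1/\tau)$-Lipschitz in $\sigma$. A move has length at most $2$, so it changes $JP$ by at most $2\sqrt m$ in Frobenius norm. The vector of singular values then changes by at most $2\sqrt m$ in Euclidean norm, and hence by at most $2m$ in $\ell_1$ norm. A move therefore raises $\Phi$ by at most $2mM/K$.

Let $X$ count the completions with $\|r_l\|>K$, and let $X'$ count the others. There are at most $(X+X')/(2D)$ resets, each raising $\Phi$ by at most $D/13$. Consequently
\[
X\le D+\tfrac12(X+X')+26RmM/K .
\]
If $\|r_l\|\le K$, then $\pi_l\le(4K+1)^2/D$. So $\E X'\le RN(4K+1)^2/D$, and
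\[
\E(X+X')\le C\big(D+T\ell K^2+TmM/K\big).
\]
Take $K=4(mM)^{1/3}$.
\end{proof}

A cut made with an incomplete gradient may be wrong. The next lemma shows that the total error at any one point is small enough for the updates in step 3 to absorb.

\begin{lemma}[Termination]\label{lem:stop}
The probability that the method returns a point that is not $\epsilon$-stationary, with no failed probe, is at most $0.01$.
\end{lemma}

\begin{proof}
Suppose $f>f(\bar x)-10$ on $B_1(\bar x)$. Then $f(\bar x+s)+10\|s\|^2$ attains its minimum over $\|s\|\le1$ at an interior point, where $-20s\in\partial f(\bar x+s)$. So $\bar x$ is $\epsilon$-stationary.

Now condition on the start of a round whose centre is not $\epsilon$-stationary. Fix $s^*$ with $\|s^*\|\le1$ and $f(\bar x+s^*)\le f(\bar x)-10$. Let $\theta_l=\ip{r_l}{s^*}/\|r_l\|$ if $\|r_l\|>4$, and let $\theta_l=0$ otherwise. Let $\iota_l\in\{0,1\}$ indicate a completion. The appended vectors are orthonormal, so $\sum_l\iota_l\theta_l^2\le1$. Given everything before the $l$th coin toss,
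\[
\E\exp(-\iota_l\theta_l^2)=1-\pi_l(1-e^{-\theta_l^2})\le\exp(-\pi_l\theta_l^2/2).
\]
Thus $\exp\sum_l(\pi_l/2-\iota_l)\theta_l^2$ has mean at most $1$. Outside an event of probability $1/(100R)$,
\begin{equation}\label{eq:errors}
\sum_l\pi_l\theta_l^2\le2+2\log(100R).
\end{equation}
It suffices to show that \eqref{eq:errors} forces a move. Suppose there is none.

Each $\psi_l$ is log-concave. The $l$th update factor is at most $1$ everywhere, and at most $1/e$ on a half-space containing $z_l$. By (G),
\begin{equation}\label{eq:mass}
\textstyle\int\psi_N\le0.8^N\,\mathrm{vol}(B).
\end{equation}

Since $f(x_l)>f(\bar x)-1$, inequality \eqref{eq:weak} gives
\[
\ip{\gamma_l}{s^*-s_l}\le-9+\tfrac12(2+\eta)^2+(\Lambda+2)\eta\le-6 .
\]
Let $z^*=Q^\top s^*\in B$, using the final $Q$ of the round. By symmetry, $z_l$ vanishes in all coordinates that were unused when it was computed. So $\ip{a_l}{z^*-z_l}$ equals $\ip{\gamma_l}{s^*-s_l}$ if $r_l$ was appended, and equals $\ip{\gamma_l}{s^*-s_l}-\ip{r_l}{s^*}$ otherwise.

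Let $\|z-z^*\|\le1/\Lambda$, and recall that $\|a_l\|\le\Lambda$. The penalty $\max\{0,1+\ip{a_l}{z-z_l}\}$ vanishes if $r_l$ was appended or if $\|r_l\|\le4$. In the remaining case $\pi_l<1$, so $\pi_l\ge\|r_l\|^2/D$, and the penalty is at most
\[
\max\{0,|\ip{r_l}{s^*}|-4\}\le\ip{r_l}{s^*}^2\le D\pi_l\theta_l^2 .
\]
This applies on the subset $z^*+(B-z^*)/(2\Lambda)$ of $B$. By \eqref{eq:errors},
\[
\textstyle\int\psi_N\ge(2\Lambda)^{-3D}\exp\big(-D(2+2\log(100R))\big)\,\mathrm{vol}(B).
\]
This contradicts \eqref{eq:mass} when the constant in $N$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The probes cost $RN(3D+O(\ell))=O(m^2T\ell^3)$ evaluations, and each completion costs at most $n$. Abort if the number of completions exceeds ten times the bound of Lemma \ref{lem:track}. The failure probability is then at most $0.01+0.01+0.1$.

For the second bound, take $D=n$ and $U=\R^n$ from the start, and omit step 2 and the estimate $\nu_l$. All residuals vanish, Lemma \ref{lem:stop} still applies, and the cost is $O(RNn)$.
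\end{proof}

The method uses $M$ only to set its budget. We end this section with some particular outer functions.

\begin{example}[Outer Functions with Many Pieces]
For the $\ell_1$ norm, $L=m$ and $M=\sqrt m$, so $\kappa=m^{1/3}$. For the sum of the $s$ largest components, $L=s$ and $M=\sqrt s$, so $\kappa=(m^2/s)^{1/3}$. For the largest eigenvalue of the symmetric part of a $p\times p$ matrix with smooth entries, $m=p^2$, $L=p$ and $M=1$, so again $\kappa=m^{1/3}$. This last outer function is not a finite maximum of smooth functions when $p\ge2$.
\end{example}

\section{Lower Bounds on Evaluations}\label{sec:lower}

We now show that every term in \eqref{eq:B} is needed.

\begin{theorem}[Lower Bound]\label{thm:lower}
Suppose $m,T\ge C$, $n\ge C\log^4T$ and $LG/\epsilon\ge Cm^2T$. Then
\[
\mathcal N\ge\frac{c\,\mathcal B}{\log^4(nT)} .
\]
If $m\le n$, then $c(nm+n\kappa T)/\log^4(nT)$ evaluations are needed even for one fixed outer function that is known to the method.
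\end{theorem}

Put $\ell_0=4\log(nT)$, so that we may assume $n\ge C\ell_0^4$. We build a random function with order $T$ stages, each of which asks the method to find a hidden direction.

\subsection{The cost of one stage}

The following lemma adapts the argument of \cite{ZZQL}. We need a version that charges a stage only for those evaluations at which it attains the maximum.

Let $\xi_1,\dots,\xi_q$ be independent standard Gaussian vectors in $\R^d$, and let $\bar\xi=q^{-1/2}\sum_i\xi_i$. A query $(y,\tau)\in\R^d\times\R$ is answered by $\max\{\tau,\max_i\ip{\xi_i}{y}\}$. It is a \emph{hit} if the answer exceeds $\tau$, and a \emph{miss} otherwise.

\begin{lemma}[One Stage]\label{lem:stage}
Suppose a deterministic procedure makes at most $N$ adaptive queries, where $\log(2Nq)\le\ell_0$. Suppose $d\ge C\ell_0$ and $W$ is an integer with $1\le W\le cqd/\ell_0^3$. Then, with probability at least $0.99$, every query preceded by fewer than $W$ hits has $|\ip{\bar\xi}{y}|\le\sqrt d\,\|y\|/100$.
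\end{lemma}

\begin{proof}
Stop after the $W$th hit. Let each hit also reveal the least maximizing index, the \emph{winner}. The other indices, or all indices after a miss, are \emph{losers}. A \emph{pattern} $\sigma$ lists the positions and winners of the hits. There are at most $(Nq+1)^W$ patterns.

For fixed $\sigma$, let $A_\sigma$ simulate the procedure on the assumption that $\sigma$ is correct. It answers $\tau$ at the listed misses, and measures $\ip{\xi_i}{y}$ for the listed winner at each hit. Given these adaptive linear measurements, the $\xi_i$ are independent standard Gaussians on affine subspaces. The event that $\sigma$ is correct then consists of linear inequalities, each involving one $\xi_i$. Therefore, given the true transcript at any time, the $\xi_i$ are independent and satisfy (BL). The inequality in (BL) then holds for $\bar\xi$ too. Let $\mu_i^l$ be the conditional mean of $\xi_i$ after $l$ queries, and let $\delta_i^l=\mu_i^l-\mu_i^{l-1}$.

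\emph{Winners.} Write $\xi=(\xi_i)_i\in\R^{qd}$. Let $e_\sigma$ be the unit vector along $(\mu_i^N)_i$ for the transcript produced by $A_\sigma$, or any fixed unit vector where this is undefined. Then $\ip{\xi}{e_\sigma}^2$ is at most the squared projection of $\xi$ onto $W+1$ adaptively chosen directions. It is thus dominated by a $\chi^2_{W+1}$ variable, and $\E\exp(\ip{\xi}{e_\sigma}^2/4)\le2^{(W+1)/2}$. By orthogonality of martingale increments and Jensen's inequality,
\begin{equation}\label{eq:winners}
\sum_{l,i}\E\|\delta_i^l\|^2=\E\sum_i\|\mu_i^N\|^2\le\E\max_\sigma\ip{\xi}{e_\sigma}^2\le CW\ell_0 .
\end{equation}

\emph{Losers.} Condition on the transcript before query $l$. The answer conditions each loser $\xi_i$ on a half-space, whose probability we write as $e^{-h_i}$. By (BL), conditioning on an event of probability $a$ moves the mean by at most $\sqrt{2\log(1/a)}$. Applying this to the complement gives the second bound $\frac{1-a}{a}\sqrt{2\log(1/(1-a))}$. Use the first bound when $h_i\ge1$ and the second otherwise. This gives $\|\delta_i^l\|\le C\sqrt{\ell_0}\,(h_i+1/(Nq))$. With $h$ the sum of the $h_i$ over the losers,
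\begin{equation}\label{eq:losers}
\sum_{i\text{ a loser}}\|\delta_i^l\|\le C\sqrt{\ell_0}\,(h+1/N).
\end{equation}

Let $p_l$ be the conditional probability of a hit. A miss contributes $(1-p_l)\log^2(1-p_l)\le p_l$ to $\E h^2$. Given a value $\ip{\xi_i}{y}>\tau$, index $i$ wins with probability $e^{-h}$, where $h$ is the sum that would result. So a hit with $h\ge u$ has probability at most $\min\{p_l,qe^{-u}\}$. Integrating, and splitting at $u=2\ell_0$, gives $\E h^2\le C(\ell_0^2p_l+1/N)$.

\emph{Conclusion.} We have $\sum_l\E p_l\le W$. By \eqref{eq:winners} and \eqref{eq:losers}, the martingale $\bar\mu^l=q^{-1/2}\sum_i\mu_i^l$ satisfies $\E\|\bar\mu^N\|^2\le CW\ell_0^3/q$. For small $c$, Doob's inequality gives $\max_l\|\bar\mu^l\|\le\sqrt d/200$ with probability $0.995$. By (BL), the $l$th query has $|\ip{\bar\xi-\bar\mu^{l-1}}{y}|>\sqrt d\,\|y\|/200$ with probability at most $2e^{-d/80000}$. A union bound completes the proof.
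\end{proof}

\subsection{A chain of stages}

Let $J=4^H$ be the largest power of $4$ not exceeding $cT$. The construction has integer parameters $q,d\ge1$ and a real parameter $k$, subject to
\begin{equation}\label{eq:params}
Cq\ell_0\le d\le n/4,\qquad qd\ge C\ell_0^3,\qquad k\ge C\sqrt q .
\end{equation}
Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The variables are $x=(t,y,z)$, with a clock $t\in\R$, a vector $y\in\R^d$, and blocks $z$ described below.

\paragraph{Sizes and weights.}
Define words by $E_0=(1)$ and $E_h=(2^h,E_{h-1},E_{h-1},E_{h-1},E_{h-1},2^h)$. Write $E_H=(s_1,\dots,s_I)$, and call $s_j$ the \emph{size} of $j$. Adjacent sizes differ by at most a factor $2$. The entries of $E_h$ sum to at most $3\cdot4^h$. Hence any run of entries not exceeding $2^h$ sums to at most $12\cdot4^h$. The $J$ indices of size $1$ are the \emph{stages}.

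Set $s_{I+1}=s_I$, $t_0=0$ and $t_j=s_1+\dots+s_j$. Define a partition of unity $b_0,\dots,b_{I+1}$ on $\R$ as follows. On $[t_{j-1},t_j]$, let $b_j(t)=\psi((t-t_{j-1})/s_j)$ and $b_{j-1}=1-b_j$. Let $b_0=1$ for $t\le0$ and $b_{I+1}=1$ for $t\ge t_{I+1}$. For $1\le j\le I$, put
\[
\lambda_j=\int b_j\in[s_j/2,2s_j],\qquad B_j(t)=\lambda_j^{-1}\int_{-\infty}^tb_j .
\]
We have $B_j\ge B_{j+1}$, since $b_j/\lambda_j-b_{j+1}/\lambda_{j+1}$ has integral zero and changes sign once, from positive to negative.

For $j<I$, the \emph{heir} $j^+$ is the first later index of size at least $s_j$. Put $B_{I^+}=0$, and define
\[
V_j=10\lambda_j+\sum_{i:\,i^+=j}V_i,\qquad \omega_j=V_j(B_j-B_{j^+})\ge0 .
\]
The indices contributing to $V_j$ lie in a run of sizes at most $s_j$, so $V_j\le240s_j^2$. It follows that
\begin{equation}\label{eq:weights}
|\omega_j^{(p)}|\le Cs_j^{2-p}\quad(p=0,1,2),\qquad \sum_j\omega_j=10\sum_j\lambda_jB_j\le60J .
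\end{equation}
Each index is the heir of at most two others. Indeed, $s_{i^+}\le2s_i$, and two indices of equal size cannot share an heir.

\paragraph{Markers.}
For each size, $z$ has six blocks of dimension $d'=\lfloor n/(12(H+1))\rfloor\ge C\ell_0$. Any remaining coordinates of $\R^n$ are unused. Assign the indices of each size cyclically to its six blocks, and write $z_j$ for the block assigned to $j$. Draw independent \emph{markers} $\zeta_j$, uniform on the sphere of radius $s_j$ in $\R^{d'}$. Set
\[
\rho_j=\|z_j-\zeta_j\|/s_j,\qquad a_j=\chi(20\rho_j),\qquad \hat a_j=\chi(10\rho_j),
\]
with $a_0=\hat a_0=1$ and $a_{I+1}=\hat a_{I+1}=0$. Notice that $a_j>0$ implies $\hat a_j=1$. Let $Z(z)$ be the sum, over the blocks, of half the squared distance to the centred ball whose radius is the size of that block.

\paragraph{Stages and gates.}
For each stage $j$, draw independent vectors $u_{j1},\dots,u_{jq}\sim N(0,I_d/d)$, and put $v_j=q^{-1/2}\sum_iu_{ji}$. Let $Y(y)=\chi(\|y\|/k)\,y$. Then $\|Y\|\le2k$, and the first and second derivatives of $Y$ are $O(1)$ and $O(1/k)$. Define
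\[
p_{ji}(t,y)=5-(t-t_j)^2-\sqrt q\,\ip{u_{ji}}{Y(y)},\qquad P=\max\{0,\max_{j,i}p_{ji}\}.
\]
The \emph{gate} of stage $j$ is $\phi_j(y)=\psi(\ip{v_j}{y}-1)\,\chi(\|y\|/42)$. For the other indices, put $\phi_j=1$.

The hard function is $f=P+S$, where, for a small absolute constant $\alpha>0$,
\begin{align*}
S={}&5\int_0^t(1-2b_0)-\sum_{j=1}^I\omega_j(t)a_j+\frac{\|y\|^2}{2000}+Z(z)\\
&-\alpha\sum_{j=1}^Is_j\,(b_{j-1}+b_j+b_{j+1})(t)\,e^{-\rho_j^2}\,\big[\phi_j\hat a_{j-1}+\hat a_j+\hat a_{j+1}\big].
\end{align*}
We call the terms of the last sum \emph{guides}. Informally, the clock advances only while the current marker has been found. The guide to the marker of a stage appears only when its gate is opened.

The terms involving $\zeta_j$ vanish unless $t_{j-3}<t<t_{j^++2}$, where out-of-range endpoints are read as $\mp\infty$. The heir $j^+$ comes no later than the next index of the same size. So these intervals are disjoint for indices sharing a block, and \emph{at any time each block interacts with at most one marker}.

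Let $\mathcal G$ be the event that, for all $i$ and all stages $j,l$,
\begin{equation}\label{eq:good}
\|u_{ji}\|\le2,\qquad \big|\sqrt q\,\ip{u_{ji}}{v_l}-\mathbf 1_{j=l}\big|\le1/36 .
\end{equation}
Given $u_{ji}$, the variable $\sqrt q\ip{u_{ji}}{v_l}$ is Gaussian with mean $\mathbf 1_{j=l}\|u_{ji}\|^2$ and variance at most $q\|u_{ji}\|^2/d$. So \eqref{eq:params} gives $\Pr(\mathcal G)\ge0.99$. Averaging \eqref{eq:good} over $i$ shows that $\|v_j\|^2\le37/36$ on $\mathcal G$.

\begin{lemma}[Stationary Points]\label{lem:land}
There are absolute constants $\alpha,\epsilon_0\in(0,1/10)$ such that the following hold on $\mathcal G$.
\begin{enumerate}
\item $\nabla S$ is $C$-Lipschitz, $\|\nabla S(0)\|\le C$, and $f(0)-\inf f\le CJ$.
\item If $\dist(0,\partial f(x))\le\epsilon_0$, then $\rho_I<1/10$ at $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:weights}, each $\omega_ja_j$ has a Hessian of norm $O(1)$. At a given time, at most six of the weights have a nonzero first or second derivative. The Hessians of the remaining terms act on distinct blocks. At most four guides are nonzero, and each has a Hessian of norm $O(1)$, since gates occur only when $s_j=1$. Also, $\nabla Z$ is $1$-Lipschitz. This proves the smoothness claim. At $0$ all $\rho_j$ equal $1$, so $\|\nabla S(0)\|\le C$ and $f(0)\le5$. Finally, \eqref{eq:weights} and $s_j\le\sqrt J$ give $f\ge-CJ$.

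The $t$- and $y$-derivatives of the sum of the guides are $O(\alpha)$. Choose $\alpha$ so that they are at most $1/2000$, and take $\epsilon_0\le1/2000$. Suppose $x$ has a subgradient of norm at most $\epsilon_0$. It has the form $\nabla S+\sum\vartheta_{ji}\nabla p_{ji}$, where $\vartheta_{ji}\ge0$, $\sum\vartheta_{ji}\le1$ and $\sum\vartheta_{ji}p_{ji}=P$.

\emph{The variable $y$.} The $y$-component first gives $\|y\|\le C\sqrt q<k$. So $Y$ is the identity near $y$, and
\[
\Big\|\sqrt q\sum\vartheta_{ji}u_{ji}-\frac{y}{1000}\Big\|\le\frac1{1000}.
\]
Let $y^*=6\sum v_l$, summed over the at most six stages with $|t-t_l|<3$. Then $\|y^*\|\le40$, and \eqref{eq:good} gives $p_{ji}(t,y^*)\le-(t-t_j)^2/3$ for all $j,i$. Therefore
\[
P+\frac13\sum\vartheta_{ji}(t-t_j)^2\le\Big\langle\sqrt q\sum\vartheta_{ji}u_{ji},\,y^*-y\Big\rangle\le\frac{40+41\|y\|-\|y\|^2}{1000}\le\frac12 .
\]
The left side is nonnegative, so $\|y\|\le42$. If $j$ is a stage with $|t-t_j|\le1$, averaging $p_{ji}\le1/2$ over $i$ gives $\ip{v_j}{y}\ge2$. Hence $\phi_j(y)=1$. Moreover, $|\sum\vartheta_{ji}\partial_tp_{ji}|\le2\sqrt{3/2}<3$.

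\emph{The clock.} The $t$-derivative of the first two terms of $S$ is $\sum_{j=0}^{I+1}b_jA_j$, where $A_0=-5$, $A_{I+1}=5$, and
\[
A_j=5-\frac1{\lambda_j}\Big(V_ja_j-\sum_{i^+=j}V_ia_i\Big)\qquad(1\le j\le I).
\]
Thus $A_j\ge5$ if $a_j=0$, and $A_j\le-5$ if $a_j=1$. The bounds above force $|\sum b_jA_j|<5$. So $t\in[t_{j-1},t_j]$ for some $1\le j\le I+1$, and $a_{j-1},a_j$ are neither both $0$ nor both $1$.

\emph{The markers.} Suppose $j\le I$. One of $\hat a_{j-1},\hat a_j$ equals $1$, and $\phi_j=1$. So, for each $i\in\{j-1,j\}$ with $i\ge1$, guide $i$ has time factor $1$ and bracket at least $1$.

If $\rho_i>1/20$, differentiate $S$ along the unit vector in the direction $z_i-\zeta_i$. Only marker $i$ interacts with this block, and every term contributes a nonnegative amount. For $Z$, this follows from convexity, because its term for this block vanishes at $\zeta_i$. If $\rho_i\le4$, guide $i$ contributes at least $2\alpha\rho_ie^{-\rho_i^2}\ge c\alpha$. If $\rho_i>4$, then $Z$ contributes at least $s_i(\rho_i-2)^2/(2\rho_i)\ge1/2$. Both cases are impossible for small $\epsilon_0$.

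Hence $a_{j-1}=a_j=1$, a contradiction. So $j=I+1$, and $a_I>0$.
\end{proof}

\begin{lemma}[The Costs Add]\label{lem:add}
Suppose a method makes at most $cJqd/\ell_0^3$ evaluations of $f$. Then its output has $\rho_I<1/5$ with probability at most $0.03$.
\end{lemma}

\begin{proof}
Fix the random seed of the method, and count its output as a last query. Let $W$ be the largest integer allowed in Lemma \ref{lem:stage}. For small $c$, the number of queries is $N<JW/2$. In particular, $\log(2Nq)\le\ell_0$.

For a stage $j$, form $f^{<j}$ by deleting guide $i$ and setting $a_i=\hat a_i=0$, for all $i\ge j$. The queries of the method on $f^{<j}$ are independent of $\zeta_j,\dots,\zeta_I$. By the spherical cap bound, a fixed point has $\rho_i<1/5$ with probability at most $e^{-d'/3}$. So, with probability $0.99$, for every stage $j$ all queries on $f^{<j}$ have $\rho_i\ge1/5$ for all $i\ge j$. At such a point, $f=f^{<j}$ unless $\phi_j>0$. On this event, an output on $f$ with $\rho_I<1/5$ therefore requires that every gate be opened, meaning that some query has $\phi_j>0$.

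Call a query a hit for stage $j$ if $\max_ip_{ji}$ strictly exceeds $0$ and the pieces of all other stages. Each query is a hit for at most one stage. Condition on everything except the vectors $\xi_i=\sqrt d\,u_{ji}$ of stage $j$. Until gate $j$ is opened, each evaluation of $f$ can be computed from one query of Lemma \ref{lem:stage}, with vector $-\sqrt{q/d}\,Y(y)$, and the two notions of hit agree.

Opening the gate requires $\|y\|\le84$ and $\ip{v_j}{y}>1$. Then $Y(y)=y$ and $\ip{\bar\xi}{y}>\sqrt d\,\|y\|/100$. So gate $j$ is opened before $W$ hits for stage $j$ with probability at most $0.01$. By Markov's inequality, with probability $0.98$ this happens for at most half the stages. Opening all the gates then takes at least $JW/2>N$ queries.
\end{proof}

\subsection{Two representations as a composition}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\mu=M/L\in[m^{-1/2},1]$. We show that, for suitable $q,d,k$ and on $\mathcal G$, the function $f$ is a hidden composition with
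\[
L=4,\qquad M=4\mu,\qquad \beta=C,\qquad G\le Cm^2J,\qquad \Gamma\le CJ .
\]
With $\epsilon=\epsilon_0$ and $J\le cT$, it then lies in the prescribed class after rescaling. By Lemma \ref{lem:land}, every $\epsilon_0$-stationary point has $\rho_I<1/5$. A successful method outputs such a point with probability at least $\frac23\Pr(\mathcal G)>0.03$. So Lemma \ref{lem:add} will give
\begin{equation}\label{eq:lb}
\mathcal N\ge cTqd/\ell_0^3 .
\end{equation}

Let $R=t_I+k$. Let $\Omega$ be the convex $\mathcal C^1$ function that equals $t^2$ on $[-R,R]$ and is affine on either side. Then
\begin{equation}\label{eq:rep}
f=(S-\Omega(t))+\max\Big\{\Omega(t),\ \max_{j,i}\big[5+2tt_j-t_j^2+\Xi_{ji}\big]\Big\},
\end{equation}
for any functions $\Xi_{ji}$ that satisfy $|\Xi_{ji}|\le4k\sqrt q$ everywhere and equal $-\sqrt q\ip{u_{ji}}{Y}$ when $|t-t_j|\le k$. Indeed, when $|t-t_j|\le k$ the bracket equals $p_{ji}+\Omega$. Otherwise, both $p_{ji}$ and the bracket minus $\Omega$ are at most $5-k^2+4k\sqrt q<0$.

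Take $\lfloor m/2\rfloor$ components equal to $S-\Omega$, which $g$ averages. Take one component equal to $2R\sqrt m\,t$, from which $g$ reads $t$. These contribute at most $2$ to $\|w\|_1$ and at most $3\mu$ to $\|w\|$. It remains to write each $\Xi_{ji}$ as a linear form in at most $m/4$ further components with $C$-Lipschitz gradients, using coefficients of $\ell_1$ norm at most $1$ and Euclidean norm at most $\mu$. Then \eqref{eq:rep} defines a convex $g$ with the required constants. Unused components are zero. In both cases below $k\le Cm$, which gives the bound on $G$.

\emph{Hiding the stages in $F$.} Suppose $m\le n$. Take
\[
d=\lfloor n/4\rfloor,\qquad q=\big\lceil c\max\{m/J,\kappa\}/\ell_0\big\rceil,\qquad k=C\sqrt q/\mu .
\]
Group the stages by the residue $a$ of $t_j$ modulo $\lceil4k\rceil$. For each nonempty group and each $i\le q$, take the component
\[
F_{a,i}=-k\sum_{j\text{ in group }a}\chi\big((t-t_j)/k\big)\ip{u_{ji}}{Y(y)} .
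\]
At most one summand is nonzero at any point. The bounds on $Y$ show that $|F_{a,i}|\le4k^2$ and that its Hessian has norm $O(1)$. For $j$ in group $a$, use $\Xi_{ji}=(\sqrt q/k)F_{a,i}$, whose coefficient is at most $\mu$.

The number of these components is at most $\min\{qJ,\,Cq^{3/2}/\mu\}$. For $q\ge2$, this is at most $m/4$ because $\kappa^{3/2}=m\mu$ and $c$ is small. For $q=1$, it is at most $C\sqrt m\le m/4$. The conditions \eqref{eq:params} hold, and \eqref{eq:lb} gives $\mathcal N\ge c(nm+n\kappa T)/\ell_0^4$. Here $g$ involves none of the random vectors, so it may be disclosed to the method. If $m^2\le n$, this proves the theorem.

\emph{Hiding the stages in $g$.} Suppose $m^2>n$, so that $m\ge C\ell_0^2$. Take
\[
d=\lfloor\min\{m,n\}/4\rfloor,\qquad q=\lfloor cd/\ell_0\rfloor,\qquad k=Cm .
\]
Use the $d$ coordinates of $kY(y)$ as components, and let $\Xi_{ji}=-\ip{\sqrt q\,u_{ji}/k}{kY}$. The coefficient vector has Euclidean norm at most $m^{-1/2}\le\mu$, and hence $\ell_1$ norm at most $1$. Again \eqref{eq:params} holds, and \eqref{eq:lb} gives $\mathcal N\ge cT\min\{m,n\}^2/\ell_0^4$. This settles the case $m>n$. For $m\le n$, combine it with the first representation.
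\end{proof}

\section{Conclusions and Extensions}

Theorems \ref{thm:upper} and \ref{thm:lower} measure the value of the component models assumed in \cite{Hare}. With them, one of the $T$ steps costs $O(n)$ evaluations. Without them, and for $m\le n$, a step costs $m^2+n\kappa$ after an initial outlay of $nm$, up to logarithms. If only the Euclidean Lipschitz constant of $g$ is prescribed, the cost per step is
\[
nm^{1/3}\quad\text{for } m\le n^{3/5},\qquad m^2\quad\text{for } n^{3/5}\le m\le n,\qquad n^2\quad\text{for } m\ge n .
\]

The upper bound adapts to simpler inner maps. Suppose only $m'$ components are not affine. Then a move changes $JP$ by at most $2m'$ in nuclear norm, and so raises $\Phi$ by at most $2m'M/K$. The proof of Lemma \ref{lem:track} gives $1+(m'M/L)^{2/3}$ in place of $\kappa$.

Two questions remain. First, our lower bound $m^2T$ uses an unknown outer function. For a known $g$, the worst-case bounds match when $m^2\lesssim n\kappa$, and we do not know whether the term $m^2T$ is needed otherwise. Second, the bounds are tight for the class, and a particular outer function may be easier. For the $\ell_1$ norm, Theorem \ref{thm:upper} gives the factor $m^{1/3}$, but we have no matching lower bound for that norm itself.

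\end{document}
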